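\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{hyp}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Eep}{E^{\varepsilon}}
\newcommand{\Nep}{N^{\varepsilon}}
\newcommand{\cb}{\overline{c}_{\xi}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Wardrop equilibria : which direction fields can a planar network follow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hatchi proposed a continuous limit for Wardrop equilibria on dense networks whose arcs do not cross, have lengths of order $\ep$ and follow variable directions. We ask which directions such networks can have in the plane. We first show that the proposed limit is correct exactly when the arcs of each direction satisfy an asymptotic conservation law, which holds for uninterrupted streets of regular width and fails for the honeycomb. We then prove that, locally, uninterrupted streets can follow any smooth transverse directions up to an angle $O(\ep^{2/3})$. The exponent is sharp: an angle $o(\ep^{2/3})$ is impossible unless the directions form a hexagonal web, and in that case the streets can follow the integral curves exactly.
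\end{abstract}

\section{Introduction}

In a congested network, a Wardrop equilibrium \cite{W} is a flow in which every user takes a fastest path, given the delays created by all the others. Such flows solve a convex problem \cite{BMW}, which one would like to replace by a continuous problem when the network is dense. Carlier, Jimenez and Santambrogio \cite{CJS} introduced a continuous theory, and Baillon and Carlier \cite{BC} identified the limit of the cartesian grid. Hatchi \cite{H} then considered general networks, whose arcs do not cross, have lengths comparable to $\ep$ and point approximately along finitely many vector fields $v_k(x)$. The limit proposed in \cite{H} depends on the network only through these fields and the density of arcs attached to each of them.

Variable directions are the main novelty of that model, but its three examples have constant directions. In this paper we ask which fields $v_k$ can really occur in the plane. There is a geometric difficulty. If we draw integral curves of three fields at distances of order $\ep$, every crossing has to be a node, and three curves that almost meet create an arc much shorter than $\ep$.

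One could avoid the difficulty by breaking the curves into pieces, but this may change the limit. Our first result is that the limit of \cite{H} is the right one if and only if the arcs of each direction satisfy, on their own, an asymptotic conservation law. This law fails for the honeycomb, so that \cite[Theorem 3.1]{H} needs an additional hypothesis. Moreover, if the width of each arc equals its length, as it implicitly does in \cite{H}, the law forces the cross-ratio of any four directions to be a rational constant. We therefore allow other widths. The law then holds for networks of uninterrupted streets of slowly varying width, and the question is whether such networks exist.

Our main result answers this question, with a sharp exponent. Locally, any finite family of smooth transverse directions can be followed by uninterrupted streets with an angular error $O(\ep^{2/3})$. If the Blaschke curvature of three of the directions does not vanish, no network does better, even on average and even with $o(\ep^{-4/3})$ dead ends. If all these curvatures vanish, the streets can be inscribed in integral curves. The exponent has a simple origin: in a disc of radius $r$, curvature displaces the curves by about $r^3$, which equals the spacing $\ep$ when $r=\ep^{1/3}$. A street must then move sideways by $\ep$ over a distance $\ep^{1/3}$. It is less clear that it can do so, since the crossings of the other streets stand in its way. We arrange these crossings in rows with gaps, and let the families of streets pass through the gaps in turn.

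Let us mention the closest earlier work. Limits of flow problems on periodic or random graphs are given in general by cell formulas \cite{GKMP,GMP}, and Gladbach, Kopfer and Maas \cite{GKM} found the geometric condition under which discrete dynamical transport has the expected limit. Our criterion plays a similar role and is of div--curl type \cite{M}. Webs of zero curvature are classically those that carry nets of exact triple points \cite{BB}, a fact used in architecture \cite{DPW}; related counting results are in \cite{ES,RZ}. Our networks need not have any triple point, and the relevant obstruction is rather the trilinear compensated compactness of Joly, M\'etivier and Rauch \cite{JMR}, made quantitative by Christ \cite{C}. It already excludes streets that follow the leaves of a curved web exactly over macroscopic distances. To reach the exponent $2/3$ we work at the scale $\ep^{1/3}$, with a special case of an inequality of Christ, Li, Tao and Thiele \cite{CLTT}. We know of no earlier form of this threshold or of the construction that attains it.

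Section 2 describes the discrete model. Section 3 contains the assumptions and the statements. The criterion is proved in Section 4 and the lower bound in Section 5. The networks are constructed in Section 6.

\section{The discrete model}

\subsection{Notations}

Let $\Omega\subset\RR^2$ be a smooth bounded domain, and let $\ep$ run through a sequence tending to $0$. A network consists of a finite set of nodes $\Nep$ and a set of arcs $\Eep$. The arc $(x,e)$ goes from the node $x$ to the node $x+e$ along a segment contained in $\Omega$. The letters $c,C$ denote positive constants independent of $\ep$.

\textbf{Directions:} We fix $n\ge3$ unit vector fields $v_1,\dots,v_n$, of class $C^\infty$ near $\Ob$ and pairwise linearly independent at every point. We set $v_{n+k}=-v_k$. The arcs are partitioned into classes $\Eep_1,\dots,\Eep_{2n}$, and $\Eep_{n+k}$ consists of the reversed arcs of $\Eep_k$. The \emph{angular error} of $(x,e)\in\Eep_k$ is
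\[
a(x,e)=\left|\frac{e}{|e|}-v_k(x)\right|.
\]

\textbf{Dead ends and defect:} A node is a \emph{dead end} if, for some $k$, the numbers of arcs of $\Eep_k$ entering and leaving it are different. The \emph{defect} of the network in an open set $U\subset\Omega$ is
\[
\Delta^\ep(U)=\ep^2\Big(\sum_{(x,e)\in\Eep,\ x\in U}a(x,e)+\#\{\text{dead ends in }U\}\Big).
\]
Our networks will have about $\ep^{-2}$ nodes and arcs. The defect thus measures the mean angular error plus the proportion of dead ends.

\textbf{Congestion:} Each arc has a width $b=b(x,e)>0$. When it carries a mass $m$, its traveling time is $|e|\,g(x,e/|e|,m/b)$, where $g\ge0$ is continuous on $\Ob\times\mathbb S^1\times\RR_+$ and nondecreasing in the last variable. The planar model of \cite{H} is the case $b=|e|$. The demand is a nonnegative measure $\gamma^\ep$ on $\Nep\times\Nep$.

\subsection{Variational characterization of equilibria}

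Set $G(x,v,m)=\int_0^m g(x,v,s)\,ds$ and $H(x,v,\xi)=\sup_{m\ge0}\{m\xi-G(x,v,m)\}$. Wardrop equilibria minimize $\sum b|e|\,G(x,e/|e|,m/b)$ among the flows that route $\gamma^\ep$ \cite{BMW}. As in \cite{BC,H} we use the dual problem, whose unknown $\xi:\Eep\to\RR_+$ is the time per unit length. It consists in minimizing
\[
J^\ep(\xi)=\sum_{(x,e)\in\Eep}b|e|\,H\Big(x,\frac e{|e|},\xi(x,e)\Big)-\int c^\ep_\xi\,d\gamma^\ep,
\]
where $c^\ep_\xi(x,y)$ is the minimum of $\sum|e|\xi$ over the paths from $x$ to $y$.

\section{The main results}

\subsection{Assumptions}

We fix a constant $C_0$. The first two assumptions say that the network is planar, that it has the single scale $\ep$, and that every class is present at this scale.

\begin{hyp}\label{h1}
Arcs have length at most $C_0\ep$. Two arcs that are neither equal nor reversed meet only at a common extremity. A node is at distance at least $\ep/C_0$ from every other node, and from every arc of which it is not an extremity.
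\end{hyp}

\begin{hyp}\label{h2}
Every point of $\Omega$ is within $C_0\ep$ of an arc of each class.
\end{hyp}

In particular the degrees are bounded. The next two assumptions are used only to pass to the limit in $J^\ep$.

\begin{hyp}\label{h3}
Any two nodes $x,y$ are joined by a path of length at most $C_0|x-y|$. One has $\ep/C_0\le b\le C_0\ep$ and $\max_{\Eep}a\to0$. For each $k$, the measures $\sum_{\Eep_k}b|e|\,\delta_x$ converge weakly to $c_k\,dx$, where $c_k\in C^1(\Ob)$ is positive.
\end{hyp}

\begin{hyp}\label{h4}
$H$ is continuous, and $c(\xi^p-1)\le H(x,v,\xi)\le C(\xi^p+1)$ for some $p>2$.
\end{hyp}

\subsection{The $\Gamma$-convergence criterion}

For $\xi^\ep:\Eep\to\RR$ and $\xi\in L^p(\Omega)^{2n}$, we write $\xi^\ep\rightharpoonup\xi$ if $\|\xi^\ep\|^p_{\ep,p}:=\sum b|e||\xi^\ep|^p$ is bounded and $\sum_{\Eep_k}b|e|\xi^\ep\delta_x$ converges weakly to $c_k\xi_k\,dx$ for every $k$. Bounded sequences have convergent subsequences, and $\Gamma$-convergence always refers to this convergence.

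Given $\xi\ge0$, call $u\in W^{1,p}(\Omega)$ a \emph{subsolution} if $\nabla u\cdot v_k\le\xi_k$ a.e.\ for $k=1,\dots,2n$. Modulo constants, the subsolutions form a compact subset of $C(\Ob)$. Hence
\[
\cb(x,y)=\sup\{u(y)-u(x):u\text{ subsolution}\}
\]
is continuous. This is the cost that \cite{H} defines by approximation (compare \cite[Lemma 4.3]{H}), and the limit functional proposed there is
\[
J(\xi)=\sum_{k=1}^{2n}\int_\Omega c_k\,H(x,v_k,\xi_k)\,dx-\int_{\Ob\times\Ob}\cb\,d\gamma .
\]
Let $d_k^\ep(x)$ be the total width of the arcs of $\Eep_k$ entering the node $x$, minus that of the arcs of $\Eep_k$ leaving it.

\begin{theo}\label{crit}
Under Assumptions \ref{h1}--\ref{h4}, the following are equivalent.
\begin{enumerate}
\item $J^\ep$ $\Gamma$-converges to $J$ whenever $\gamma^\ep$ converges weakly to a finite measure $\gamma$.
\item For all functions $\vp^\ep:\Nep\to\RR$ that are uniformly Lipschitz and tend uniformly to $0$, and for every $k$,
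\begin{equation}\label{cons}
\sum_{x\in\Nep}d_k^\ep(x)\vp^\ep(x)=\sum_{(x,e)\in\Eep_k}b\,\big(\vp^\ep(x+e)-\vp^\ep(x)\big)\longrightarrow0 .
\end{equation}
\end{enumerate}
In particular, both hold if $\sum_x|d^\ep_k(x)|$ is bounded for every $k$.
\end{theo}

\begin{rem}\upshape
The honeycomb, one of the examples of \cite{H}, is bipartite, and all the arcs of a class start from nodes of the same color. So \eqref{cons} fails for $\vp^\ep$ equal to $\ep$ on one color and $0$ on the other. More concretely, take $\xi=2$ on the three directions leaving one color and $\xi=0$ on the others. Then $\cb=0$, whereas $c^\ep_\xi(x,y)\ge|x-y|-\ep$, and the $\Gamma$-liminf inequality fails. Condition \eqref{cons} is what is needed to pass to the limit in the difference quotients in the proof of \cite[Lemma 4.4]{H}.
\end{rem}

\begin{coro}\label{cross}
Suppose that Assumptions \ref{h1}--\ref{h3} and \eqref{cons} hold with $b=|e|$. Then the cross-ratio of any four of $v_1(x),\dots,v_n(x)$ is rational and independent of $x$.
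\end{coro}

\begin{proof}
The choice $\vp^\ep=\ep\operatorname{sign}d_k^\ep$ gives $\ep\sum_x|d_k^\ep(x)|\to0$. Fix $x_0\in\Omega$. By averaging over disjoint balls, we find $x^\ep\to x_0$ and $R^\ep\to\infty$ such that all the $d_k^\ep/\ep$ tend to $0$ uniformly on $B(x^\ep,R^\ep\ep)$. Dilate by $1/\ep$ around $x^\ep$. A subsequence converges to an infinite network which satisfies Assumptions \ref{h1} and \ref{h2} with $\ep=1$. Its arcs of class $k$ have direction exactly $v_k=v_k(x_0)$. They cannot overlap, so each is preceded and followed by exactly one arc of the same class, which has the same length. Thus each class is a union of infinitely many parallel lines, the nodes of each line are equally spaced, and all crossings are nodes.

For $j=3,4$ let $h_j$ be the distance between two given lines of class $j$. On a line of class $i\in\{1,2\}$ they cut a segment of length $h_j/|\det(v_i,v_j)|$. Therefore $h_3\det(v_i,v_4)/(h_4\det(v_i,v_3))$ is rational for $i=1,2$. The quotient of these two numbers is the cross-ratio at $x_0$. Being continuous and rational on $\Omega$, it is constant.
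\end{proof}

\subsection{The directions of planar networks}

A \emph{first integral} of $v_k$ is a smooth function with nonvanishing gradient that is constant along the integral curves, or \emph{leaves}, of $v_k$. Take local first integrals $u_1,u_2,u_3$ of three of the fields and write $u_3=F(u_1,u_2)$. The \emph{Blaschke curvature} of the triple is
\[
\partial_1\partial_2\log\left|\frac{\partial_1F}{\partial_2F}\right|\;du_1\wedge du_2 .
\]
It does not depend on the first integrals. It vanishes on a simply connected open set if and only if the three fields have first integrals there whose sum is zero \cite{BB}. The web $(v_1,\dots,v_n)$ is \emph{hexagonal} in $U$ if the curvature of every triple vanishes in $U$. Constant directions and pencils of lines are hexagonal. The directions $(1,0)$, $(0,1)$, $(1,e^{x_1x_2})$ are not.

Here is our main result.

\begin{theo}\label{main}
\begin{enumerate}
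\item If the web is not hexagonal in an open set $U\subset\Omega$, then every sequence of networks satisfying Assumptions \ref{h1} and \ref{h2} has
\[
\liminf_{\ep\to0}\ \ep^{-2/3}\Delta^\ep(U)>0 .
\]
\item Suppose that some fixed direction is nowhere parallel to any $v_k$ on $\Ob$. Let $c_1,\dots,c_{2n}\in C^1(\Ob)$ be positive. Then, for some $C_0$ and all small $\ep$, there are networks with convex cells that satisfy Assumptions \ref{h1}--\ref{h3} and \eqref{cons}, have no dead end farther than $C\ep$ from $\partial\Omega$, and satisfy
\[
\max_{\Eep}a\le C\ep^{2/3},\qquad\Delta^\ep(\Omega)\le C\ep^{2/3}.
\]
\item If, in addition, the web is hexagonal in a simply connected neighborhood of $\Ob$, then $\ep^{2/3}$ can be replaced by $\ep$ in the second statement, and the extremities of every arc of class $k$ can be taken on the same leaf of $v_k$.
\end{enumerate}
\end{theo}

The hypothesis of the second statement always holds locally. Under this hypothesis, the two theorems show that every functional $J$ as above is the $\Gamma$-limit of planar networks. By Corollary \ref{cross}, this would be false with $b=|e|$. The first statement involves neither the widths nor the congestion. It concerns the geometry of the network, and we make no claim about the rate at which the equilibria converge.

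\section{Proof of the criterion}

For $u:\Nep\to\RR$, set $Du(x,e)=(u(x+e)-u(x))/|e|$. If $u\in C^1(\Ob)$, then $Du-\nabla u\cdot v_k\to0$ uniformly on $\Eep_k$.

\subsection{The $\Gamma$-liminf inequality}

\begin{lemma}\label{grad}
Assume \eqref{cons}. Let $u^\ep:\Nep\to\RR$ vanish at some node, with $\|Du^\ep\|_{\ep,p}$ bounded. Then a subsequence converges uniformly to some $u\in W^{1,p}(\Omega)$, and $Du^\ep\rightharpoonup(\nabla u\cdot v_k)_k$ along it.
\end{lemma}

\begin{proof}
\textbf{Step 1:} Suppose first that the $u^\ep$ are uniformly Lipschitz on $\RR^2$ and converge uniformly on $\Ob$ to $u$. If $\tilde u^\ep$ is a mollification of $u$ at a scale tending to $0$ slowly enough, then $D\tilde u^\ep\rightharpoonup(\nabla u\cdot v_k)_k$. For $\psi\in C^1(\Ob)$, apply \eqref{cons} to $\psi(u^\ep-\tilde u^\ep)$. This gives $\sum_{\Eep_k}b|e|\,\psi\,D(u^\ep-\tilde u^\ep)\to0$, and the conclusion follows.

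\textbf{Step 2:} In general, extend $u^\ep$ to $\Omega$ as $\sum_xu^\ep(x)\chi_x$. Here $(\chi_x)_{x\in\Nep}$ is a $C/\ep$-Lipschitz partition of unity, with $\chi_x=1$ on $B(x,\ep/(4C_0))$ and $\chi_x=0$ outside $B(x,C\ep)$. Nearby nodes are joined by short paths, so $|\nabla u^\ep(y)|$ is at most $C$ times the maximum of $|Du^\ep|$ on $B(y,C\ep)$. Thus $u^\ep$ is bounded in $W^{1,p}$. Along a subsequence, $u^\ep\to u$ uniformly and $Du^\ep\rightharpoonup\eta$.

We use Lipschitz truncation \cite{AF}: for $\lambda>0$, a function of norm at most $C$ in $W^{1,p}(\Omega)$ is $C\lambda$-Lipschitz outside a set of measure $C\lambda^{-p}$. Since $u^\ep$ is constant near each node, there is a $C\lambda$-Lipschitz function $\vp^\ep$ on $\RR^2$ that equals $u^\ep$ at all but $C\lambda^{-p}\ep^{-2}$ nodes. H\"older's inequality gives $\sum b|e||Du^\ep-D\vp^\ep|\le C\lambda^{1-p}$. For $\lambda$ large, a subsequence of $\vp^\ep$ converges uniformly on $\Ob$ to some $\vp$, and $|\{\vp\ne u\}|\le C\lambda^{-p}$. By Step 1, $\|\eta_k-\nabla\vp\cdot v_k\|_{L^1}\le C\lambda^{1-p}$. As $\nabla\vp=\nabla u$ a.e.\ on $\{\vp=u\}$, letting $\lambda\to\infty$ yields $\eta_k=\nabla u\cdot v_k$.
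\end{proof}

Assume \eqref{cons} and let $0\le\xi^\ep\rightharpoonup\xi$. For the first term of $J^\ep$, we pass to the limit in $H(x,v,\xi^\ep)\ge m_k(x)\xi^\ep-G(x,v,m_k(x))$ and take the supremum over continuous $m_k\ge0$. For the second, let $x^\ep\to x$ and $y^\ep\to y$ be nodes. The function $u^\ep=c^\ep_{\xi^\ep}(x^\ep,\cdot)$ satisfies $Du^\ep\le\xi^\ep$ on each arc and on its reverse. By Lemma \ref{grad} its limits are subsolutions, so that $\limsup c^\ep_{\xi^\ep}(x^\ep,y^\ep)\le\cb(x,y)$. Since $\cb$ is continuous, $c^\ep_{\xi^\ep}\le\cb+o(1)$ uniformly. Hence $\liminf J^\ep(\xi^\ep)\ge J(\xi)$.

\subsection{The $\Gamma$-limsup inequality}

This part does not use \eqref{cons}. Given $\xi\ge0$ and $\delta>0$, choose finitely many subsolutions $u_i$ such that $\cb(x,y)\le\max_i(u_i(y)-u_i(x))+\delta$. Approximate $u_i$ in $W^{1,p}$ by $\tilde u_i\in C^1(\Ob)$, and $\xi_k$ in $L^p$ by a continuous $\tilde\xi_k\ge0$. Set
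\[
\xi_k^\delta=\delta+\max\big(\tilde\xi_k,\max_i\nabla\tilde u_i\cdot v_k\big),\qquad \xi^{\delta,\ep}(x,e)=\xi^\delta_k(x)\ \text{ on }\Eep_k .
\]
For small $\ep$ we have $D\tilde u_i\le\xi^{\delta,\ep}$. If the approximations are close enough, it follows that $c^\ep_{\xi^{\delta,\ep}}\ge\cb-2\delta$ and $\|\xi^\delta-\xi\|_{L^p}\le C\delta$. So $\limsup_{\delta\to0}\limsup_{\ep\to0}J^\ep(\xi^{\delta,\ep})\le J(\xi)$, and a diagonal argument concludes.

\subsection{Necessity of the condition}

Suppose that the first statement of Theorem \ref{crit} holds and that \eqref{cons} fails for some $k$ and $\vp^\ep$. After multiplying $\vp^\ep$ by a constant and extracting a subsequence, we have $|D\vp^\ep|\le1$ and $\xi^\ep:=1+D\vp^\ep\rightharpoonup\xi$, with $\int c_k(\xi_k-1)<0$. Summing along paths gives $c^\ep_{\xi^\ep}(x,y)\ge|x-y|-o(1)$. The $\Gamma$-liminf inequality for $\gamma=M\delta_{(x,y)}$, with $M\to\infty$, then shows that $\cb(x,y)\ge|x-y|$.

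Let $\phi_t$ be the flow of $v_k$. Countably many subsolutions suffice to compute $\cb$. So for small $t>0$ and a.e.\ $x$ in a given compact subset of $\Omega$,
\[
|\phi_t(x)-x|\le\cb(x,\phi_t(x))\le\int_0^t\xi_k(\phi_s(x))\,ds .
\]
Dividing by $t$ and passing to the limit in $L^1$ gives $\xi_k\ge1$ a.e., a contradiction. This proves Theorem \ref{crit}.

\section{Proof of the lower bound}

We show that a network of small defect contains three streets that almost meet but do not meet. Throughout this section, $P(x,y)=xy(x-y)$.

\subsection{An equidistribution lemma}

The following is a weak form of an inequality from \cite{CLTT}. We include the short proof.

\begin{lemma}\label{osc}
There is a function $\vartheta:\RR\to[0,1]$, tending to $0$ at infinity, such that
\[
\Big|\int_{[0,1]^2}\psi_1(x)\psi_2(y)\psi_3(x+y)e^{i\lambda P(x,y)}dx\,dy\Big|\le\vartheta(\lambda)\|\psi_1\|_2\|\psi_2\|_2\|\psi_3\|_\infty .
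\]
\end{lemma}

\begin{proof}
Take the three norms equal to $1$, so that the left side is at most $1$. Let $K=\psi_3(x+y)e^{i\lambda P}\mathbf 1_{[0,1]^2}$. By two applications of the Cauchy--Schwarz inequality, the fourth power of the left side is at most
\[
\int K(x,y)\overline{K(x+r,y)}\,\overline{K(x,y+s)}K(x+r,y+s)\,dx\,dy\,dr\,ds .
\]
Fix $r$, $s$ and $z=x+y$. The factors $\psi_3$ are then constant, $x$ ranges over an interval, and the phase is $\lambda rs(4x-2z+r-s)$. The integral in $x$ is thus bounded by $\min(1,|\lambda rs|^{-1})$. We conclude by dominated convergence.
\end{proof}

\begin{lemma}\label{equi}
Given $0<\rho\le1\le R$, there are $\lambda,\eta>0$ such that the following holds for all large $L$. Let $A_1,A_2,A_3\subset\RR$ be finite sets with
\[
\big|\{X\in[-L,3L]:\dist(X,A_k)>R\}\big|\le\eta L,\qquad k=1,2,3.
\]
Then there are $X_1,X_2\in[0,2L]$ such that $\dist(X_1,A_1)\le\rho$, $\dist(X_2,A_2)\le\rho$ and
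\[
\dist\big(X_1+X_2+\lambda P(X_1/L,X_2/L),A_3\big)\le2\rho .
\]
\end{lemma}

\begin{proof}
Set $\kappa_0=\rho/(4R)$ and $\eta=\kappa_0^2/4$. The number $\lambda$ is chosen at the end, in terms of $\rho$ and $R$ only. Take $h\in(0,1/4]$ such that $\lambda P$ oscillates by at most $\rho$ on the squares of side $h$ in $[0,2]^2$, and put $W=hL$. Let $\chi_k$ be the indicator function of $A_k+[-\rho,\rho]$. For $x,y\in[0,1]$ and $s\in\RR$, define
\[
\Psi(x,y,s)=\frac1{4W^2}\int_{[0,W]^2}\chi_1(Lx+X)\chi_2(Ly+Y)\chi_3(Lx+Ly+X+Y+s)\,dX\,dY.
\]
Let $\overline\Psi(x,y,s)$ be the average of $\Psi(x,y,\cdot)$ over $[s-2R,s+2R]$. If the conclusion fails, then
\begin{equation}\label{zero}
\Psi(x,y,\lambda P(x,y))=0\quad\text{on }[0,1]^2 .
\end{equation}

We first bound $\overline\Psi$ from below. If $\dist(Z,A_k)\le R$, the average of $\chi_k$ over $[Z-2R,Z+2R]$ is at least $2\kappa_0$. It follows, for large $L$, that $\int_0^1\chi_k(Lx+X)\,dx\ge\kappa_0$ for all $X\in[0,W]$. Next, fix $y,X,Y$. The map $x\mapsto Z=Lx+Ly+X+Y+\lambda P(x,y)$ takes values in $[-L,3L]$ and has derivative at least $L/2$. So $\dist(Z,A_3)>R$ only for a set of $x$ of measure at most $2\eta$. Therefore
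\begin{equation}\label{low}
\int_{[0,1]^2}\overline\Psi(x,y,\lambda P(x,y))\,dx\,dy\ge\frac14\cdot2\kappa_0\,(\kappa_0^2-2\eta)=\frac{\kappa_0^3}4 .
\end{equation}

We now compare $\Psi$ and $\overline\Psi$. For $m\in\mathbb Z$ let $\omega_m=\pi m/W$, and set
\begin{align*}
\psi_{k,m}(x)&=\frac1{2W}\int_0^W\chi_k(Lx+X)e^{i\omega_mX}dX\quad(k=1,2),\\
\psi_{3,m}(z)&=\frac1{2W}\int_0^{2W}\chi_3(Lz+Z)e^{-i\omega_mZ}dZ .
\end{align*}
Then $|\psi_{3,m}|\le1$, and $\sum_m|\psi_{k,m}|^2\le1$ by Parseval's identity. Replacing $Z\mapsto\chi_3(Lx+Ly+Z)$ by the periodic extension of its restriction to $[0,2W]$ changes $\Psi$ by $O(|s|/W)$. Hence
\[
\Psi(x,y,s)=\sum_m\psi_{1,m}(x)\psi_{2,m}(y)\psi_{3,m}(x+y)e^{i\omega_ms}+O(|s|/W).
\]
Averaging in $s$ multiplies the $m$-th term by $\sin(2R\omega_m)/(2R\omega_m)$. Subtract \eqref{zero} from \eqref{low} and apply Lemma \ref{osc} to each term. Since $\sum_m\|\psi_{1,m}\|_2\|\psi_{2,m}\|_2\le1$, we obtain
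\[
\frac{\kappa_0^3}4\le\sup_{\omega\ne0}\Big|1-\frac{\sin2R\omega}{2R\omega}\Big|\,\vartheta(\lambda\omega)+O\Big(\frac{\lambda+R}{hL}\Big).
\]
The supremum tends to $0$ as $\lambda\to\infty$. We fix $\lambda$ so that it is less than $\kappa_0^3/8$, and reach a contradiction for large $L$.
\end{proof}

\subsection{Proof of the first statement of Theorem \ref{main}}

Suppose that $\Delta^\ep(U)=o(\ep^{2/3})$ along a subsequence. After relabeling, the curvature of $(v_1,v_2,v_3)$ does not vanish on a small closed disc $U'\subset U$.

\textbf{Step 1: Normal form.} Around each $x_0\in U'$ there are first integrals, vanishing at $x_0$, such that
\begin{equation}\label{nf}
u_3=u_1+u_2+\kappa P(u_1,u_2)+O\big((|u_1|+|u_2|)^4\big).
\end{equation}
We recall the classical computation. Starting from $u_3=F(u_1,u_2)$, replace $u_1$ by $F(u_1,0)$ and $u_2$ by $F(0,u_2)$. Up to order four, we then have $u_3=u_1+u_2+u_1u_2(g_0+g_1u_1+g_2u_2)$. Composing the three integrals with $s-g_0s^2/2$ makes $g_0=0$. Composing next with $s-(g_1+g_2)s^3/6$, for the new $g_1,g_2$, gives \eqref{nf}. The curvature at $x_0$ is $4\kappa\,du_1\wedge du_2$, and all bounds are uniform in $x_0$. Exchanging $v_1$ and $v_2$ if necessary, we have $c\le\kappa\le C$.

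Set $X_k=u_k/\ep$ and measure distances in the coordinates $(X_1,X_2)$. There are constants $r\le1\le R_0$ such that nodes are at least $r$ apart, and every point is within $R_0$ of the origin of an arc of each class. Let $\lambda,\eta$ be given by Lemma \ref{equi} for $\rho=r/30$ and $R=2R_0+2$. Put $L=(\lambda/\kappa)^{1/3}\ep^{-2/3}$. On the disc $\mathcal D$ of center $0$ and radius $10L$, we have
\begin{equation}\label{nf2}
X_3=X_1+X_2+\lambda P(X_1/L,X_2/L)+O(\ep^{1/3}),\qquad\nabla X_3=(1,1)+o(1).
\end{equation}
In the original variables, $\mathcal D$ lies in $B(x_0,C\ep^{1/3})$, and $U'$ contains $c\ep^{-2/3}$ disjoint balls of this radius. We can therefore choose $x_0$, depending on $\ep$, so that
\begin{equation}\label{few}
\sum_{(x,e):\,x\in\mathcal D}a(x,e)+\#\{\text{dead ends in }\mathcal D\}=o(\ep^{-2/3})=o(L).
\end{equation}

\textbf{Step 2: Most streets follow a leaf across $\mathcal D$.} Fix $k\in\{1,2,3\}$. At each node of $\mathcal D$ which is not a dead end, match the entering and leaving arcs of class $k$. This splits the arcs of class $k$ with origin in $\mathcal D$ into walks, possibly closed, which we call streets. Let $T$ be one of $\pm X_1,\pm X_2$ that increases along $v_k$. Along an arc of angular error $a$, the function $X_k$ oscillates by at most $C(a+\ep)$, and $T$ increases by at least $c-Ca$. So a street whose errors add up to $\Sigma$ has at most $C(L+\Sigma)$ arcs.

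Fix a small constant $\delta>0$. A street is \emph{good} if $\Sigma\le\delta$ and it neither starts nor stops at a dead end of $\mathcal D$. By \eqref{few} there are $o(L)$ other streets, and they contain $o(L^2)$ arcs in total. Along a good street, $T$ is strictly increasing and $X_k$ oscillates by at most $C\delta+C\ep L\le\rho$. Both of its extremities are within $O(1)$ of $\partial\mathcal D$. By \eqref{nf2}, a good street that meets the concentric disc of radius $5L$ thus runs from one end of a chord of $\mathcal D$ to the other, staying within $O(1)$ of that chord. Let $B_k$ be the set of values of $X_k$ at the first nodes of these streets.

Outside a set of area $o(L^2)$, every point of $[-L,3L]^2$ is within $R_0$ of such a street, and so satisfies $\dist(X_k,B_k)\le2R_0+\rho$. By Fubini's theorem, the sets $A_1=B_1$, $A_2=B_2$ and $A_3=B_3+10\rho$ satisfy the hypothesis of Lemma \ref{equi} for small $\ep$.

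\textbf{Step 3: Two nodes are too close.} Let $(X_1^0,X_2^0)$ be the point given by the lemma, and $X_3^0$ the value of $X_3$ there. By \eqref{nf2}, there are streets $\sigma_1,\sigma_2,\sigma_3$ as in Step 2, of classes $1,2,3$, with
\[
|X_k-X_k^0|\le2\rho\ \text{ on }\sigma_k\quad(k=1,2),\qquad|X_3-X_3^0+10\rho|\le4\rho\ \text{ on }\sigma_3 .
\]
Their chords have three different fixed directions and pass within $O(1)$ of $(X_1^0,X_2^0)\in[0,2L]^2$. So $\sigma_1$ meets $\sigma_2$ at a point $x'$ and $\sigma_3$ at a point $x''$. By Assumption \ref{h1} both are nodes. We have $|X_3(x')-X_3^0|\le5\rho$ and $6\rho\le|X_3(x'')-X_3^0|\le14\rho$, hence $x'\ne x''$. On the other hand, between these two nodes $X_1$ changes by at most $\rho$ and $X_3$ by at most $19\rho$. Their distance is at most $22\rho<r$, a contradiction. \qed

\section{Construction of the networks}

We prove the last two statements of Theorem \ref{main}. Choose orthonormal coordinates $(t,y)$ such that $\Ob\subset(0,T)\times\RR$ and no $v_k$ is vertical. Number the fields so that their slopes satisfy $f_1<\dots<f_n$. Replace $f_k$ by $\chi f_k+(1-\chi)k$, where $\chi$ is a cutoff function equal to $1$ near $\Ob$. The $f_k$ are now smooth on $\RR^2$ and constant outside a compact set, and $f_{k+1}-f_k\ge c$. We work in the strip $-1\le t\le T+1$.

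Let $u_k(t,y)$ be the ordinate at $t=0$ of the leaf of $y'=f_k$ through $(t,y)$. Then $c\le\partial_yu_k\le C$. The \emph{lanes} of the family $k$ are the sets $\{2s\le u_k/\ep\le2s+1\}$, $s\in\mathbb Z$. We shall draw one street in each lane, as a graph over $t$, so that for some $\rho>0$
\begin{equation}\label{sep}
\text{no vertical segment of length $\rho\ep$ meets three streets.}
\end{equation}
Streets of the same family are $c\ep$ apart, so only three different families have to be considered.

\subsection{Two lemmas}

Along a vertical line, any web is hexagonal up to an error of third order.

\begin{lemma}\label{rel}
Let $I\subset\{1,\dots,n\}$ be a triple and $\tau\in[-1,T+1]$. There are first integrals $\Phi_l$ of the families $l\in I$ such that $c\le|\partial_y\Phi_l|\le C$ and whose sum $S$ satisfies
\[
|S|\le C|t-\tau|^3,\qquad|\nabla S|\le C|t-\tau|^2 .
\]
The constants do not depend on $\tau$.
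\end{lemma}

\begin{proof}
On the line $t=\tau$, set $q_l=\prod_{j\in I\setminus\{l\}}(f_l-f_j)^{-1}$. Then $\sum q_l=\sum f_lq_l=0$ and $\sum f_l^2q_l=1$. Define $\mu(y)$ by
\[
\mu'=\mu\sum_{l\in I}q_l(\partial_tf_l+f_l\partial_yf_l),\qquad\mu(0)=1 .
\]
The coefficient has compact support, so $c\le\mu\le C$. Let $\Phi_l$ solve $\partial_t\Phi_l+f_l\partial_y\Phi_l=0$ with $\Phi_l(\tau,y)=\int_0^y\mu q_l$. Its derivatives of each positive order are bounded, and $|\partial_y\Phi_l|\ge c$. On $t=\tau$ we have $S=0$, $\partial_tS=-\mu\sum f_lq_l=0$, and
\[
\partial_t^2S=\sum_{l\in I}\big(\partial_y(f_l^2\mu q_l)-(\partial_tf_l+f_l\partial_yf_l)\mu q_l\big)=0 .
\]
Taylor's formula gives the result.
\end{proof}

Write $\|s\|$ for the distance from $s$ to $\mathbb Z$. Given $C_1\ge1$, say that a $C^1$ function $\psi$ of one variable has \emph{frequency} $\omega$ if $\omega/C_1\le|\psi'|\le C_1\omega$.

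\begin{lemma}\label{freq}
Let $\psi$ have frequency $\omega$ and let $0<w\le1/48$.
\begin{enumerate}
\item Every interval of length $2C_1/\omega$ contains an interval of length $w/(C_1\omega)$ on which $\|\psi\|\le w$.
\item In an interval of length at least $1/\omega$, the set $\{\|\psi\|\le4w\}$ occupies a proportion at most $24C_1^2w$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case the image has length at least $2$, so it contains $[j-w,j+w]$ for some $j\in\mathbb Z$. In the second, the image of an interval of length $h$ meets at most $C_1\omega h+2\le3C_1\omega h$ intervals $[j-4w,j+4w]$. Each has a preimage of length at most $8wC_1/\omega$.
\end{proof}

\subsection{The streets}

\textbf{Step 1: Phases.} Let $C_1$ be a large constant depending only on the $f_k$, and let $Q=\binom n3$. Set $w=1/(48QC_1^2)$ and fix an integer $M\ge4C_1^2/w$. To each triple $I$ and each parity $r\in\{0,1\}$ we attach a low frequency $\nu_{I,r}$ and a high frequency $\omega_{I,r}$. The $\nu_{I,r}$ are the numbers $M,\dots,M^{2Q}$ and the $\omega_{I,r}$ are the numbers $M^{2Q+1},\dots,M^{4Q}$, in any order. Write $\nu=M^{2Q}$ and $\omega=M^{2Q+1}$. Finally let $\ell=\theta\ep^{1/3}$, where $\theta>0$ is small in terms of the previous constants.

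Put $\tau_m=m\ell$, and let $\Phi_l^{I,m}$ be given by Lemma \ref{rel} for $\tau=\tau_m$. If $r$ is the parity of $m$, define for $l\in I$
\[
\alpha_l^{I,m}=\frac{\omega_{I,r}}\ep\,\Phi_l^{I,m},\qquad\beta_l^{I,m}=\Big(\frac{\nu_{I,r}}\ep+l\,\frac{n\omega}\ell\Big)\Phi_l^{I,m}.
\]
We drop the superscripts when possible. Let $I=\{i,j,k\}$, and use the coordinates $(t,z)$, $z=u_i/\ep$, adapted to the family $i$. For small $\ep$ the phases have the following properties.

\begin{enumerate}
\item[(a)] $\alpha_i$ and $\beta_i$ depend on $z$ only, with frequencies $\omega_{I,r}$ and $\nu_{I,r}$.
\item[(b)] $|\alpha_i+\alpha_j+\alpha_k|\le w$ for $\tau_m\le t\le\tau_{m+1}$.
\item[(c)] For $\tau_m\le t\le\tau_{m+1}$, the function $\beta_j+\beta_k$ has frequency $n\omega/\ell$ in $t$, and $|\partial_z(\beta_j+\beta_k)|\le C_1\nu$.
\end{enumerate}

Indeed, (a) and the bound on $\partial_z$ follow from Lemma \ref{rel} and $\ep/\ell\to0$. The sum in (b) is at most $CM^{4Q}\theta^3$. For (c), the derivative in $t$ at fixed $z$ is $\partial^i=\partial_t+f_i\partial_y$. Since $\partial^i\Phi_i=0$,
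\[
\partial^i(\beta_j+\beta_k)=(j-k)\frac{n\omega}\ell(f_i-f_j)\partial_y\Phi_j+\Big(\frac{\nu_{I,r}}\ep+k\frac{n\omega}\ell\Big)\partial^iS .
\]
The first term has size comparable to $n\omega/\ell$, with constants depending only on the $f_k$. The second is at most $C\nu\theta^3/\ell$, which is less than half the first for small $\theta$.

\textbf{Step 2: Parking places.} A value $z$ of the family $i$ is \emph{$m$-parked} if
\[
\|\alpha_i^{I,m}-\tfrac16\|\le w\quad\text{and}\quad\|\beta_i^{I,m}\|\le w\qquad\text{for all }I\ni i .
\]
Every lane contains a value $z_m$ which is both $(m-1)$-parked and $m$-parked. To see this, note that the frequencies in these conditions are distinct powers of $M$, and that $M\ge2C_1^2/w$. We can thus apply the first part of Lemma \ref{freq} repeatedly, in increasing order of frequency, to obtain nested intervals.

\textbf{Step 3: Changing places.} In the strip $\tau_m\le t\le\tau_{m+1}$, the \emph{obstacles} of the family $i$ are the sets
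\[
O_{i,I}=\big\{\|\alpha_i^{I,m}+\tfrac13\|\le4w\big\}\cap\big\{\|\beta_j^{I,m}+\beta_k^{I,m}\|\le3w\big\},\qquad I=\{i,j,k\}.
\]
The first condition describes thin walls along the leaves, and the second one opens gaps in them. We claim that, during any subinterval of length $\ell/n$, a street can go from $z_m$ to $z_{m+1}$ inside its lane, with $|z'|\le C/\ell$ and without touching an obstacle.

Call $z$ \emph{free} if $\|\alpha_i^{I,m}+\frac13\|>4w$ for all $I\ni i$. A street can wait at a free value as long as needed, and $m$-parked values are free. Cut the lane into $\omega$ intervals of length $1/\omega$. Since $24QC_1^2w=1/2$, each of them contains a free value, by (a) and the second part of Lemma \ref{freq}. So $z_m$ and $z_{m+1}$ are linked by at most $\omega$ steps between free values, each of length at most $2/\omega$.

Allot to each step, say from $\zeta$ to $\zeta'$, a time interval of length $\ell/(n\omega)$. By (c) and Lemma \ref{freq}, this interval contains a time $t^*$ such that $\|\beta_j+\beta_k\|>4w$ at $(t^*,\zeta)$ for all $I=\{i,j,k\}$. Let $h=w\ell/(2C_1n\omega)$. If $|t-t^*|\le h$ and $|z-\zeta|\le2/\omega$, then (c) shows that $\beta_j+\beta_k$ differs from its value at $(t^*,\zeta)$ by at most $w/2+2C_1/M\le w$. Such points belong to no obstacle. The street waits at $\zeta$, moves linearly to $\zeta'$ during whichever of $[t^*-h,t^*]$ and $[t^*,t^*+h]$ lies in the allotted interval, and waits at $\zeta'$. This proves the claim.

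\textbf{Step 4: Taking turns.} Divide $[\tau_m,\tau_{m+1}]$ into $n$ equal parts. The streets of the family $i$ move as in Step 3 during the $i$-th part. They stay at $z_m$ before and at $z_{m+1}$ afterwards. This defines Lipschitz graphs $u_i=\ep z(t)$ over $[0,T]$, whose slopes satisfy
\begin{equation}\label{slope}
|y'-f_i(t,y)|\le C\ep|z'|\le C\ep^{2/3}.
\end{equation}

Let us check \eqref{sep}. Choose $\rho$ so small that every phase oscillates by at most $w/2$ on vertical segments of length $\rho\ep$. Suppose that such a segment, with abscissa in $[\tau_m,\tau_{m+1}]$, meets streets of the three families of $I=\{i,j,k\}$. At most one family is moving, so we may assume that the streets of $j$ and $k$ are $m$-parked. On the whole segment, $\|\alpha_j-\frac16\|$, $\|\alpha_k-\frac16\|$, $\|\beta_j\|$ and $\|\beta_k\|$ are then at most $3w/2$. By (b) the segment lies in $O_{i,I}$. But the streets of the family $i$ avoid this set. This proves \eqref{sep}.

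\textbf{The hexagonal case.} Now each triple has first integrals with $\sum_{l\in I}\Phi^I_l=0$ near $\Ob$. Set $\alpha^I_l=\omega_{I,0}\Phi^I_l/\ep$, with $C_1$ adapted to these integrals, and fix a small neighborhood $\Omega_1$ of $\Ob$. Consider a lane of the family $i$, over a maximal interval of $t$ during which its lower edge lies in $\Omega_1$. On this piece of lane the $\alpha_i^I$ depend on $z$ only. As in Step 2, it contains a leaf on which $\|\alpha_i^I-\frac16\|\le w$ for all $I\ni i$, and we take this leaf as the street. If three streets met a vertical segment of length $\rho\ep$, the sum $\alpha_i+\alpha_j+\alpha_k=0$ would be within $9w/2$ of $1/2$ modulo $1$, which is impossible. So \eqref{sep} holds near $\Ob$, and \eqref{slope} holds with right side $0$.

\subsection{From streets to networks}

Let $\delta=\ep^{2/3}$ in general and $\delta=\ep$ in the hexagonal case. We argue near $\Ob$.

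When two streets of families $i<j$ are close, the difference $y_j-y_i$ of their ordinates increases at rate at least $c$. Hence they cross at most once, and if their vertical distance $h$ is small, they cross within distance $Ch$. Consecutive crossings on a street are therefore at most $C\ep$ apart. By \eqref{sep}, a crossing is at distance at least $c\ep$ from every street other than the two that define it, and so from every other crossing.

Take the crossings as nodes, and replace each piece of street between consecutive nodes by its chord. The chords have angular error $O(\delta)$, and the streets move by $O(\ep\delta)=o(\ep)$. The previous argument applies to the polygonal streets too. Two of them still cross at most once, hence only at their original crossing. All the angles at the nodes are less than $\pi$, so the cells are convex polygons, and they have diameter at most $C\ep$.

Keep the cells that meet $\Omega^\ep=\{x\in\Omega:\dist(x,\partial\Omega)\ge C'\ep\}$, with $C'$ so large that they lie in $\Omega$. Their sides, with both orientations, are the arcs. An arc of the family $i$ is put in $\Eep_i$ or $\Eep_{n+i}$ according to its orientation. Assumptions \ref{h1} and \ref{h2} hold. The dead ends lie within $C\ep$ of $\partial\Omega$, so there are $O(1/\ep)$ of them and $\Delta^\ep(\Omega)\le C\delta$.

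Two points $x,y\in\Omega^\ep$ are joined in $\Omega^\ep$ by a curve of length at most $C|x-y|$. This curve meets at most $C(1+|x-y|/\ep)$ cells, and following their sides gives the paths required in Assumption \ref{h3}. For an arc of class $k\in\{i,n+i\}$ we choose the width
\[
b(x,e)=\frac{2\ep\,c_k(x)}{|\nabla u_i(x)|}.
\]
Each band $\{2s\le u_i/\ep\le2s+2\}$ contains one street. An arc of this street accounts for a part of the band of area $(1+o(1))\,2\ep|e|/|\nabla u_i(x)|$. Thus $\sum_{\Eep_k}b|e|\delta_x$ converges weakly to $c_k\,dx$, and Assumption \ref{h3} holds. Finally, $d_k^\ep$ is $O(\ep)$ at the dead ends and $O(\ep^2)$ at the other nodes. So $\sum_x|d_k^\ep(x)|$ is bounded and \eqref{cons} holds. This completes the proof of Theorem \ref{main}. \qed

\end{document}
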